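# OPTIMAL ROUNDS, EXCHANGES AND BITS FOR COMPLEXITY-SEPARATED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When federated data consist of frequent and rare modes, the objective splits into two parts that the server approximates with different accuracy. The two groups of clients can then be synchronized at different rates. The known non-convex scheme of this kind transmits exact gradients, and its optimality was established only among linear-span methods that poll whole groups. Under the same similarity assumption, we determine the communication cost over all protocols. Consider a group of $m\ge2$ clients with similarity constant $\delta$, and put $T=\delta\Delta/\varepsilon^2$, where $\Delta$ is the initial gap. In dimension $d\gtrsim T\log(mT)$, an $\varepsilon$-stationary point costs this group $\Theta(d\,m\log m\cdot T)$ bits. It also costs $\Theta(T)$ rounds and $\Theta(mT)$ client-server exchanges, even if $2^{d/T}$ bits may be sent. One deterministic method attains all three rates for both groups at once.

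## 1 INTRODUCTION

Training on data held by many devices is usually limited by the network. A standard remedy is to keep on the server a loss whose Hessian is close to the global one, and to do most of the work there (Shamir et al., 2014). The server's data may, however, represent frequent modes well and rare modes badly. The paper *Complexity-Separated Schemes for Addressing Structured Heterogeneity in Federated Learning*, cited below as [CSS], models this situation by

$$\min_{x\in\mathbb R^d}\big[h(x)=f(x)+g(x)\big],\qquad f=\frac1{m_f}\sum_{i\in M_f}f_i,\quad g=\frac1{m_g}\sum_{i\in M_g}g_i. \tag{1}$$

Here $M_f,M_g$ are groups of $m_f,m_g$ clients. The server holds proxies $f_0,g_0$ whose Hessians are within $\delta_f,\delta_g$ of those of $f,g$.

**Separation for gradient calls.** The main result of [CSS] is that its method `HASCA` needs $\mathcal O(\delta_f/\varepsilon^2)$ calls of $\nabla f$ and $\mathcal O(\delta_g/\varepsilon^2)$ calls of $\nabla g$ in expectation. A matching bound is given for linear-span methods that aggregate over whole groups.

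**Separation for communication.** This leaves the cost of communication open in both directions. Only the group means are assumed similar to the server, so individual gradients may be arbitrarily large and irregular. It is unclear how many bits a call should take. Conversely, a client knows its entire loss and need not send a gradient at all. The span bound does not exclude savings from local optimization, client sampling or coding. We settle both questions.

## 2 NOTATION

A *protocol* proceeds in rounds. In each round the server selects some clients and sends each of them a binary string. Each selected client returns a string of the length requested by the server. Every party knows its own functions completely and has unlimited computing power, and shared randomness is allowed. We measure three worst-case costs separately for each group. They are the measures of [CSS], with bits in place of coordinates.

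• **Number of rounds.** This counts the rounds in which some client of the group is selected.

• **Number of exchanges.** This counts every selection of a client of the group.

• **Number of bits.** Our upper bounds count both directions. Our lower bounds count only the bits sent by clients.

Logarithms are binary. We write $H$, $\mathsf h$ and $I$ for entropy, differential entropy and mutual information.

## 3 OUR CONTRIBUTION

Let $T_f=\delta_f\Delta/\varepsilon^2$ and $T_g=\delta_g\Delta/\varepsilon^2$. We describe the results for $M_f$; those for $M_g$ are symmetric.

• **Separation with finite messages.** A deterministic method uses $\mathcal O(T_f)$ rounds, $\mathcal O(m_fT_f)$ exchanges and $\mathcal O(d\,m_f\log m_f\cdot T_f)$ bits after one start-up round. No smoothness constant of an individual loss enters these bounds.

• **Optimality in bits.** In high dimension, every randomized protocol needs $\Omega(d\,m_f\log m_f\cdot T_f)$ bits. Thus, with the optimal number of exchanges, even a constant number of bits per coordinate is too few. This is our main result.

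• **Optimality in rounds and exchanges.** The bounds $\Omega(T_f)$ and $\Omega(m_fT_f)$ hold for arbitrary message contents and adaptive client selection.

• **Origin of the logarithm.** If single clients are $\kappa\delta_f$-similar to the server, with $\sqrt{m_f}\le\kappa\le m_f$, the factor $\log m_f$ becomes $\Theta(\log(1+\kappa/\sqrt{m_f}))$.

## 4 RELATED WORKS

### 4.1 COMPLEXITY SEPARATION UNDER SIMILARITY

Separate oracle complexities for a sum go back to gradient sliding (Lan, 2016). Under Hessian similarity and strong convexity, Kovalev et al. (2022) matched the round lower bound of Arjevani and Shamir (2015). Bylinkin et al. (2026) separated the round complexities of problem (1) for strongly convex $h$, and [CSS] treats the non-convex case. Its lower bound uses the chain of Carmon et al. (2020). All these methods exchange real vectors.

### 4.2 COMMUNICATION IN BITS

Lower bounds for unrestricted protocols were initiated by Tsitsiklis and Luo (1987) and extended to many machines by Korhonen and Alistarh (2021). Their bounds for convex losses grow logarithmically in $1/\varepsilon$. Bounds for stationary points that multiply the dimension by the number of steps are known for zero-respecting methods with random sparsification (Gruntkowska et al., 2024; Tyurin, 2025). Compression has been combined with similarity by Bylinkin and Beznosikov (2024), among others.

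Decoding a sum from linear hashes is due to Körner and Marton (1979), with a lattice version by Krithivasan and Pradhan (2009). Davies et al. (2021) use lattice codes with side information for gradients. A cost of $\log m$ bits per party is known for certain promise problems about a single scalar sum (Buhrman et al., 1999; Apon et al., 2013). We need this cost for every coordinate of every step, against interactive randomized protocols.

Our hard instance draws on pointer chasing (Nisan and Wigderson, 1993) and on hiding a path in a sum of potentials (Babichenko et al., 2019; Babichenko and Rubinstein, 2020). Our treatment of table entries follows the idea of presampling (Unruh, 2007). We also use the entropic form of Young's inequality (Carlen and Cordero-Erausquin, 2009) and the principle that public discussion cannot increase conditional dependence (Ahlswede and Csiszár, 1993).

## 5 SETUP

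All functions are twice continuously differentiable, and $h_0=f_0+g_0$. In [CSS] the proxies are denoted by $f_1,g_1$. The clients are distinct from the server, and $m_f,m_g\ge2$.

**Assumption 1.** *It holds that $h(0)-\inf h\le\Delta$.*

**Assumption 2.** *There are $\delta_f,\delta_g>0$ such that, for every $x$,*
$$\|\nabla^2(f-f_0)(x)\|\le\delta_f,\qquad\|\nabla^2(g-g_0)(x)\|\le\delta_g.$$

Let $G$ be a known bound on $\|\nabla(f-f_0)(0)\|$ and $\|\nabla(g-g_0)(0)\|$. It affects only the length of the first message. A protocol *finds an $\varepsilon$-solution* if, on every admissible instance, the server outputs $\hat x$ with $\|\nabla h(\hat x)\|\le\varepsilon$ with probability at least $2/3$. By Markov's inequality, our lower bounds also cover mean-square guarantees and expected costs, with different constants.

## 6 ALGORITHMS AND ANALYSIS

### 6.1 MODE-BASED HETEROGENEITY WITH FINITE MESSAGES

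The server cannot predict any single $\nabla f_i$, but it can predict their mean. An additive hash lets it recover the mean without decoding the summands.

**Lemma 1.** *For every $R\ge1$ there are a prime $p$ with $\log p=\mathcal O(d\log(2R))$ and an additive map $\chi_R:\mathbb Z^d\to\mathbb Z_p$ that is injective on the integer points of every ball of radius $R\sqrt d$.*

Put $\sigma=\varepsilon/24$, $\rho_q=\sigma/\delta_q$ for $q\in\{f,g\}$, and $\rho=\min\{\rho_f,\rho_g\}$. The server keeps a reference point $w_q$ and an estimate $e_q$ of $\nabla(q-q_0)(w_q)$. The operation $\mathrm{Refresh}(q,R)$ takes one round:

1. Each $i\in M_q$ rounds $(\sqrt d/\sigma)\nabla q_i(w_q)$ to a nearest $n_i\in\mathbb Z^d$ and sends $\chi_R(n_i)$.
2. The server finds the integer point $\bar n$ with $\chi_R(\bar n)=\sum_i\chi_R(n_i)$ within distance $R\sqrt d$ of $(m_q\sqrt d/\sigma)(\nabla q_0(w_q)+e_q)$.
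3. It sets $e_q=\sigma\bar n/(m_q\sqrt d)-\nabla q_0(w_q)$.

---

**Algorithm 1** Hashed Skipped Aggregation

1: Set $x^0=0$. For $q\in\{f,g\}$, set $w_q=e_q=0$ and run $\mathrm{Refresh}(q,\,m_q(1+G/\sigma))$.

2: **for** $t=0,1,\dots$ **do**

3: &emsp; For each $q$ with $\|x^t-w_q\|>2\rho_q$, move $w_q$ to a point of $(\rho_q/\sqrt d)\mathbb Z^d$ nearest to $x^t$, send it to $M_q$, and run $\mathrm{Refresh}(q,6m_q)$.

4: &emsp; $x^{t+1}\in\arg\min_{\|x-x^t\|\le\rho}\big[h_0(x)+\langle e_f+e_g,x\rangle+\tfrac{2\varepsilon}3\|x-x^t\|\big]$

5: &emsp; **if** $\|x^{t+1}-x^t\|<\rho$ **then output** $x^{t+1}$ and stop.

6: **end for**

---

As in [CSS], the server minimizes its own loss with a stale linear correction. The trigger in Line 3 is a form of lazy aggregation (Chen et al., 2018), and the penalty in Line 4 comes from Ekeland's principle. We make no claim about the computational cost of Line 4 or of decoding.

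**Theorem 1.** *Under Assumptions 1, 2, Algorithm 1 always outputs a point with $\|\nabla h\|\le\varepsilon$. For both $q\in\{f,g\}$ simultaneously, the group $M_q$ takes part in at most $1+48T_q$ rounds and $m_q(1+48T_q)$ exchanges, and it sends and receives*
$$\mathcal O\big(d\,m_q\log m_q\cdot(1+T_q)+d\,m_q\log(1+G/\varepsilon)\big)\ \text{bits}.$$

### 6.1.1 LOWER BOUNDS

We state the bounds for $M_f$. For a sufficiently large absolute constant $\bar C$, assume that

$$T_f\ge\bar C,\qquad d\ge\bar C\,T_f\log(m_fT_f). \tag{2}$$

The instance of [CSS] also needs dimension at least of order $T_f$. We do not treat smaller dimensions.

**Theorem 2.** *Suppose (2) holds. In every protocol that finds an $\varepsilon$-solution under Assumptions 1, 2, even with $G=0$, the clients of $M_f$ send*
$$\Omega\big(d\,m_f\log m_f\cdot T_f\big)\ \text{bits}.$$

The proof hides $\Theta(T_f)$ vectors in the objective. Any successful transcript must reveal a constant fraction of their entropy, although the output itself is only one point. Each vector is split into additive shares that almost cancel. We show that revealing the sum requires information about the shares at each of $\Theta(\log m_f)$ scales, and that these costs add up.

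For rounds and exchanges we cap the message length, since otherwise clients could upload descriptions of their losses. The cap may be exponentially large.

**Theorem 3.** *Suppose (2) holds. Consider a protocol that finds an $\varepsilon$-solution under Assumptions 1, 2, even with $G=0$, and in which $M_f$ sends at most $2^{d/T_f}$ bits. Then $M_f$ takes part in $\Omega(T_f)$ rounds and $\Omega(m_fT_f)$ exchanges.*

Together, Theorems 1–3 give the following.

**Corollary 1.** *Suppose (2) and $\log(1+G/\varepsilon)\le T_q\log m_q$ hold for both groups. Then Algorithm 1 is optimal up to absolute constants in all six costs at once: in bits among all protocols, and in rounds and exchanges among the protocols of Theorem 3.*

### 6.2 INDIVIDUALLY SIMILAR CLIENTS

The logarithm is the price of cancellation between clients. The next result shows how it builds up.

**Theorem 4.** *Suppose (2) holds and $\sqrt{m_f}\le\kappa\le m_f$. Consider the instances that satisfy Assumptions 1, 2 and, for every $i\in M_f$, also $\|\nabla^2(f_i-f_0)\|\le\kappa\delta_f$ and $\nabla f_i(0)=\nabla f_0(0)$. The optimal number of bits for $M_f$ on this class is*
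$$\Theta\Big(d\,m_f\,T_f\log\big(1+\kappa/\sqrt{m_f}\big)\Big).$$

## REFERENCES

[CSS] Anonymous. Complexity-separated schemes for addressing structured heterogeneity in federated learning. Manuscript.

R. Ahlswede, I. Csiszár. Common randomness in information theory and cryptography I. *IEEE Trans. Inf. Theory*, 1993.

D. Apon, J. Katz, A. Malozemoff. One-round multi-party communication complexity of distinguishing sums. arXiv:1301.4269, 2013.

Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. *STOC*, 2019.

Y. Babichenko, A. Rubinstein. Communication complexity of Nash equilibrium in potential games. *FOCS*, 2020.

W. Beckner. Inequalities in Fourier analysis. *Ann. Math.*, 1975.

H. Buhrman, W. van Dam, P. Høyer, A. Tapp. Multiparty quantum communication complexity. *Phys. Rev. A*, 1999.

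D. Bylinkin, A. Beznosikov. Accelerated methods with compressed communications for distributed optimization problems under data similarity. arXiv:2412.16414, 2024.

D. Bylinkin et al. Accelerated methods with complexity separation under data similarity for federated learning problems. arXiv:2601.08614, 2026.

E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 2009.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

P. Davies et al. New bounds for distributed mean estimation and variance reduction. *ICLR*, 2021.

K. Gruntkowska, A. Tyurin, P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412, 2024.

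J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.

J. Körner, K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 1979.

D. Kovalev et al. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*, 2022.

D. Krithivasan, S. Pradhan. Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function. *IEEE Trans. Inf. Theory*, 2009.

G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

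D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.

# APPENDIX

## A PROOF OF LEMMA 1

Let $\mathcal V$ be the set of integer points of norm at most $2R\sqrt d$. The unit cubes around them lie in the ball of radius $3R\sqrt d$, so $|\mathcal V|\le(3R\sqrt{2\pi e})^d$. Take a prime $p\in(|\mathcal V|,2|\mathcal V|]$.

Every coordinate of a point of $\mathcal V$ is smaller than $|\mathcal V|$ in absolute value. Hence a uniformly random linear form modulo $p$ vanishes at a given nonzero point of $\mathcal V$ with probability $1/p$. Some form therefore vanishes at none of them. The difference of two integer points of a ball of radius $R\sqrt d$ lies in $\mathcal V$, so this form is as required. □

## B PROOF OF THEOREM 1

**Decoding.** We show by induction that after every refresh

$$\|e_q-\nabla(q-q_0)(w_q)\|\le\sigma. \tag{3}$$

The sum $\sum_in_i$ is within $m_q\sqrt d/2$ of $(m_q\sqrt d/\sigma)\nabla q(w_q)$. In Line 1 it lies in the decoding ball by the definition of $G$.

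In Line 3 the reference point moves by at most $2\rho_q+\rho+\rho_q/2\le4\rho_q$. The old $e_q$ thus has error at most $5\sigma$ at the new point, and the sum again lies in the decoding ball. In both cases Lemma 1 gives $\bar n=\sum_in_i$, which implies (3).

**Descent.** Every $x$ in the ball of Line 4 satisfies $\|x-w_q\|\le3\rho_q$. By (3) and Assumption 2,
$$\|e_f+e_g-\nabla(h-h_0)(x)\|\le8\sigma=\varepsilon/3.$$
If $x^{t+1}$ is interior, then $\|\nabla h_0(x^{t+1})+e_f+e_g\|\le2\varepsilon/3$, so $\|\nabla h(x^{t+1})\|\le\varepsilon$. Otherwise, comparing $x^{t+1}$ with $x^t$ in Line 4 gives
$$h(x^{t+1})-h(x^t)\le-\tfrac{2\varepsilon}3\rho+\tfrac\varepsilon3\rho=-\tfrac\varepsilon3\rho.$$
So the method stops, and the steps before the last have total length at most $3\Delta/\varepsilon$.

**Costs.** Between two refreshes of $q$ the iterates travel at least $3\rho_q/2$. Line 3 therefore refreshes $q$ at most $2\Delta/(\varepsilon\rho_q)=48T_q$ times. Each time, a client receives $\mathcal O(d)$ bits, by Lemma 1 with $R=4$ applied to the grid of reference points. It sends $\mathcal O(d\log m_q)$ bits. Line 1 costs $\mathcal O(d\log m_q+d\log(1+G/\varepsilon))$ bits per client. □

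## C THE HARD FUNCTION

From now on $m=m_f$, $\delta=\delta_f$ and $T=T_f$. In the lower bounds, $g_0$ and all $g_i$ are zero.

### C.1 CONSTRUCTION

Fix an integer $Q\ge2$, to be chosen as an absolute constant, and put $\gamma=1/Q$. By a volume argument, the unit ball of $\mathbb R^D$ contains a $\gamma$-separated set $\mathcal A$ of $Q^D$ *symbols*. Likewise, the unit ball of $\mathbb R^{d_0}$ contains a $\frac12$-separated set $\mathcal U$ of $N=2^{d_0}$ *tokens*. Fix $u_0\in\mathcal U$.

Each *step* $k=1,\dots,K$ has two lists $P_k,R_k:\mathbb Z_L\to\mathcal U$, a table $S_k:\mathcal A\to\mathbb Z_L$ and a vector $X_k\in\mathbb R^D$. We call these data *regular* if there are tokens $u_k$, symbols $\theta_k$ and indices $J_k$ such that

$$P_k(J_k)=u_{k-1},\qquad R_k\big(J_k+S_k(\theta_k)\big)=u_k, \tag{4}$$

and, in addition, $\|X_k-\theta_k\|\le\gamma/8$, all lists are injective, and $u_k$ is the only common value of $R_k$ and $P_{k+1}$ for $k<K$.

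Fix a smooth $\phi$ with $\phi=1$ on $(-\infty,1]$, $\phi'<0$ on $(1,2)$ and $\phi=0$ on $[2,\infty)$. In any dimension let $\psi(v)=\phi(\|v\|/b)\,v$, where $b=4+4\|\phi'\|_\infty$. Its Jacobian $\psi'$ has norm at most $1+2\|\phi'\|_\infty$ and is the identity on $\|v\|<b$. Consequently,

$$\|a\|\le2,\quad\|v-\psi'(v)^\top a\|\le\beta\le1\quad\Longrightarrow\quad\|v-a\|\le\beta. \tag{5}$$

The variables are $s_0,\dots,s_{K-1}\in\mathbb R$, $y_1,\dots,y_{K-1}\in\mathbb R^{d_0}$ and $\xi\in\mathbb R^D$. We put $y_0=u_0$. For $1\le k<K$ define

$$V_k(y)=2-\sum_j\big[\phi(16\|y-R_k(j)\|)+\phi(16\|y-P_{k+1}(j)\|)\big],$$

$$\Phi_k(y,\xi)=\sum_j\sum_{\vartheta\in\mathcal A}\phi(8\|y-P_k(j)\|)\,\phi(4\|\xi-\vartheta\|/\gamma)\,R_k\big(j+S_k(\vartheta)\big),$$

$$\omega_k(s)=\phi(s_k)\prod_{j=0}^{k-1}\big(1-\phi(s_j)\big).$$

For regular data, separation gives three facts:

- $V_k(y)=2-2\phi(16\|y-u_k\|)$ if $\|y-u_k\|\le1/8$, and $V_k(y)\in[1,2]$ otherwise.
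- $\|\Phi_k\|\le1$, and $\Phi_k(y,\xi)=u_k$ if $\|y-u_{k-1}\|\le1/8$ and $\|\xi-\theta_k\|\le\gamma/4$.
- The maps $\psi,V_k,\Phi_k$ and their first two derivatives are bounded in terms of $Q$ alone.

The constants $\eta\le1$, $A$ and $s_*$ are chosen below. Let $\alpha$ be smooth, zero on $(-\infty,0]$ and constant on $[5,\infty)$, with $0\le\alpha'\le4A$ everywhere and $\alpha'=4A$ on $[s_*,4]$. Set

$$F_0=\frac A2\sum_{k=0}^{K-1}(s_k-3)^2+\frac12\|\xi\|^2+\frac\eta2\sum_{k=1}^{K-1}\|y_k\|^2,$$

$$F=F_0+\sum_{k=1}^{K-1}\alpha(s_k)V_k(y_k)-\sum_{k=1}^{K-1}\omega_k(s)E_k,\qquad E_k=\langle\psi(\xi),X_k\rangle+\eta\langle\psi(y_k),\Phi_k(y_{k-1},\xi)\rangle.$$

**Lemma 2.** *There are $\eta,A,s_*$, $\varepsilon_0\le1/32$ and $C_*\ge1$, depending only on $Q$, such that for regular data:*

1. *$F$ is smooth and coercive, $F(0)-\min F\le C_*K$, $\nabla(F-F_0)(0)=0$, and $\|\nabla^2(F-F_0)\|\le C_*$;*
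2. *if $\|\nabla F(s,y,\xi)\|\le\varepsilon_0$, then $\|y_k-u_k\|\le1/8$ for all $k<K$.*

*Proof.* **The weights.** Let $\bar\omega=\sum_kc_k\omega_k$ with constants $|c_k|\le1$. This function is multilinear in the values $\phi_j=\phi(s_j)$, and for $i<j$,

$$\Big|\frac{\partial\bar\omega}{\partial\phi_j}\Big|\le2\pi_j,\quad\Big|\frac{\partial^2\bar\omega}{\partial\phi_i\partial\phi_j}\Big|\le2\pi_{ij},\qquad\pi_j=\prod_{l<j}(1-\phi_l),\quad\pi_{ij}=\prod_{l<j,\,l\ne i}(1-\phi_l).$$

Consider independent coins with success probabilities $\phi_j$. The positions of the first success and of the first two successes show that
$$\sum_j\pi_j\phi_j\le1,\qquad\sum_{i<j}\pi_{ij}\phi_i\phi_j\le1.$$
Since $\phi\ge0$, we also have $\phi'^2\le2\|\phi''\|_\infty\phi$. Hence $\|\nabla\bar\omega\|$ and the Frobenius norm of the off-diagonal part of $\nabla^2\bar\omega$ are bounded by an absolute constant. The diagonal entries are at most $2\|\phi''\|_\infty$ in absolute value.

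Together with $\sum_k\omega_k\le1$, the product rule gives

$$\Big\|\nabla^2\sum_k\omega_kE_k\Big\|\le C\max_k\sup\big(|E_k|+\|\nabla E_k\|+\|\nabla^2E_k\|\big) \tag{6}$$

for an absolute $C$ and arbitrary functions $E_k(y,\xi)$.

**Part 1.** The sum $\sum_k\alpha(s_k)V_k(y_k)$ has a block-diagonal Hessian with bounded blocks, so (6) gives the Hessian bound. We have $F(0)=9AK/2$ and $F\ge F_0-3\sup\|\psi\|$. Finally, $\alpha(0)=\alpha'(0)=0$, and all $\omega_k$ vanish near the origin.

**Constants.** Let $C_1\ge1$ bound $\psi$, $\psi'$, $\nabla V_k$, the Jacobian of $\Phi_k$, and $\partial_{s_j}\sum_k\omega_kE_k$, uniformly in $\eta\le1$. Put $\eta=\gamma/(16C_1^2)$ and $\varepsilon_0=\eta/32$. Choose $A\ge4C_1$ so that $|\phi'|\ge1/A$ wherever $\phi\in[\frac12,\frac{15}{16}]$. Put $s_*=\eta/(128AC_1)$.

**Part 2.** Let $\|\nabla F\|\le\varepsilon_0$. For $k\ge1$, the derivative $\partial_{s_k}F$ is within $C_1$ of $A(s_k-3)+\alpha'(s_k)V_k(y_k)$. This excludes two situations:

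(a) $s_k\ge s_*$ and $V_k(y_k)\ge1$, where $\partial_{s_k}F\ge A-C_1\ge1$;

(b) $s_k<2$ and $V_k(y_k)\le1/8$, where $\partial_{s_k}F\le-A/2+C_1\le-1$.

We prove by induction that $s_k\ge2$ and $\|y_k-u_k\|\le1/8$. For $k=0$, the computation in (b) without the term $V_k$ gives $s_0\ge2$. Assume the claim for all indices below $k$.

If $s_k\le1$, then $\omega_k=1$ and all other weights vanish. The $\xi$-gradient gives
$$\|\xi-\psi'(\xi)^\top X_k\|\le\varepsilon_0+\eta C_1^2\le\gamma/8.$$
By (5), $\|\xi-\theta_k\|\le\gamma/4$. So $\Phi_k(y_{k-1},\xi)=u_k$, and

$$\nabla_{y_k}F=\alpha(s_k)\nabla V_k(y_k)+\eta\big(y_k-\psi'(y_k)^\top u_k\big)\qquad\text{whenever }s_k\le1. \tag{7}$$

If $s_k\le s_*$, the first term has norm at most $4As_*C_1=\eta/32$, and (5) gives $\|y_k-u_k\|\le1/16$. If $s_k>s_*$, then $V_k(y_k)<1$ by (a). In both cases $\|y_k-u_k\|\le1/8$.

It remains to exclude $s_k<2$. If $s_k\le1$, take the inner product of (7) with $y_k-u_k$. Here $\psi'(y_k)$ is the identity and $\langle\nabla V_k(y_k),y_k-u_k\rangle\ge0$. Thus $\|y_k-u_k\|\le1/32$ and $V_k(y_k)=0$, contradicting (b).

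If $1<s_k<2$, then $\alpha(s_k)\ge2A$. The terms of $\nabla_{y_k}F$ other than $\alpha\nabla V_k$ have total norm at most $4\eta C_1^2\le1/2$. Hence $\|\nabla V_k(y_k)\|\le1/(2A)$. By the choice of $A$, this forces $V_k(y_k)\notin[1/8,1]$, contradicting (a) or (b). □

### C.2 SCALING AND PLANTING

Put $\tau=C_*\varepsilon/(\delta\varepsilon_0)$, and let $K$ be the largest even integer not exceeding $(\varepsilon_0/C_*)^2T$. By (2), $K=\Theta(T)$ and $2\le K\le T/8$. We apply the scaling
$$F\mapsto\frac{\delta\tau^2}{C_*}F(\cdot/\tau)$$
to all functions and ignore unused coordinates. It turns $F$ into $f$ and $F_0$ into $f_0$. For regular data, Assumptions 1, 2 hold with $G=0$, and an $\varepsilon$-stationary point determines $u_1,\dots,u_{K-1}$.

To share $F$ among the clients, write

$$F=F_{\rm pub}+\sum_{k=1}^K\Psi_k+\Xi(X),\qquad F_{\rm pub}=F_0+2\sum_{k=1}^{K-1}\alpha(s_k).$$

Here $\Psi_k$ collects the terms that depend on $(P_k,R_k,S_k)$, and $\Xi(X)=-\sum_k\omega_k\langle\psi(\xi),X_k\rangle$ is linear in $X=(X_1,\dots,X_K)$.

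Given the symbols and tables, we *plant* a solution as follows. Draw $u_1,\dots,u_K$ and $J_1,\dots,J_K$ independently and uniformly. Then draw the lists uniformly subject to (4). Let $N$ be the least power of two with $N\ge200K^2L^2$, so that $d_0\le2\log(KL)+9$. An unintended coincidence of two list entries has probability at most $2K^2L^2/N\le0.01$.

Cut the protocol off at its budget on inadmissible inputs. It then identifies $u_1,\dots,u_{K-1}$ with probability at least $0.66$. Fix its random bits so that this remains true. The server has no private input, so all its actions are functions of the replies from $M_f$. We let each client see all the data from which its loss is built, which can only help the protocol.

**Lemma 3.** *Let $Z_{l,j}$, $j\in\mathbb Z_L$, be independent, with $Z_{l,j}$ uniform on a finite set depending only on $l$. Let $E$ be an event of probability $2^{-c}$. Let the indices $J_l$ be uniform and independent of each other and of $(Z,E)$. Given $E$, the law of $(Z_{l,J_l})_l$ is within $\sqrt{c/L}$ of uniform in total variation. Its density at $\zeta$ with respect to the uniform law is*
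$$\Pr[E\mid Z_{l,J_l}=\zeta_l\text{ for all }l]\,/\Pr[E].$$

*Proof.* Given $E$, the relative entropy of $Z$ from uniform is at most $c$. For a fixed index vector $(j_l)$, the $L$ tuples $(Z_{l,j_l+i})_l$, $i\in\mathbb Z_L$, partition the entries. Their relative entropies therefore sum to at most $c$. Average over $(j_l)$, then use convexity and Pinsker's inequality. The density formula is Bayes' rule. □

We will also use that $(1-\prod_ia_i)_+\le\sum_i(1-a_i)_+$ for nonnegative $a_i$.

## D PROOF OF THEOREM 2

We prove the lower bound of Theorem 4. Theorem 2 is the case $\kappa=m$.

### D.1 THE INSTANCE

Put
$$D=\lfloor d/2\rfloor,\quad n=KD,\quad M=\lceil m/2\rceil,\quad\ell_0=\min\{1,\sqrt2\,\kappa/m\},\quad\nu=1+\big\lfloor\log_Q(\ell_0\sqrt M)\big\rfloor.$$
Since $\ell_0\sqrt M\ge\max\{1,\kappa/\sqrt{2m}\}$, we have $\nu=\Omega(\log(1+\kappa/\sqrt m))$.

Suppose, for a contradiction, that $M_f$ sends at most $B=M\nu n$ bits. Pad the transcript $\Pi$ of replies to exactly $B$ bits, and take $L=10^4B$. Both $d_0$ and $\log(4BL)$ are $\mathcal O(\log(mKd))$. By (2), the variables fit into $\mathbb R^d$ and $\log(4BL)\le D$.

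Draw the symbols $\theta=(\theta_k)$ and the tables independently and uniformly, and plant a solution. Independently draw $\zeta$ uniformly from $[-\gamma/8,\gamma/8]^n$ and *shares* $a_1,\dots,a_M$ uniformly from $[0,\ell_0]^n$. Set

$$\bar X=\sqrt D\,\theta+\zeta,\qquad X=\bar X/\sqrt D,\qquad z=\bar X-\sum_ia_i.$$

The first team consists of $m-M$ clients, each holding
$$F_{\rm pub}+\frac m{m-M}\sum_{k\text{ odd}}\Psi_k.$$
Client $i=1,\dots,M$ of the second team holds

$$F_{\rm pub}+\frac mM\sum_{k\text{ even}}\Psi_k+\Xi\Big(\frac m{\sqrt D}\Big(a_i+\frac zM\Big)\Big).$$

The mean of the $m$ losses is $F$. Each block of the argument of $\Xi$ has norm at most $2m\ell_0+4=\mathcal O(\kappa)$. By (6), for regular data each loss differs from $F_0$ by a function with Hessian $\mathcal O(\kappa)$ and zero gradient at the origin. We take the constant $C_*$ in Section C.2 large enough that this Hessian bound is at most $C_*\kappa$. The scaled instance then belongs to the class of Theorem 4.

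Let $\Lambda$ consist of all lists, tables, tokens and indices. The tables are independent of $(\bar X,a)$. Given the tables, $\Lambda$ depends on $(\bar X,a)$ only through the values $S_k(\theta_k)$. Hence

$$I(\Lambda;\bar X,a)\le K\log L\le n. \tag{8}$$

### D.2 A SUCCESSFUL TRANSCRIPT REVEALS THE SYMBOLS

**Lemma 4.** *It holds that $H(\theta\mid\Pi,\Lambda)\le\frac34n\log Q+n$.*

*Proof.* Fix an odd $k$, so that $k<K$. Condition on the *past* $(\theta_{<k},u_{<k},J_{\le k})$ and on $(\theta,\zeta,a)$. Let $\mathbb P$ be the true conditional law, and put $U=(u_k,\dots,u_K)$.

Define a second law $\mathbb P_0$ by imposing only the constraints (4) of the steps $l<k$, together with $P_k(J_k)=u_{k-1}$. Under $\mathbb P_0$, the tuple $U$ and the inputs of the two teams are independent. The law of the first team's input depends only on the past.

For a node $v$ of the binary protocol tree, let $E_v$ and $E'_v$ be the events that the respective teams' inputs are consistent with $v$. Write $2^{-c_v}$ and $2^{-c'_v}$ for their $\mathbb P_0$-probabilities. The probability of reaching $v$ is $\mathbb P_0(v)=2^{-c_v-c_v'}$.

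**Exposed symbols.** Let $O$ be the first team's input with the table $S_k$ removed. Put
$$d_v(\vartheta)=\log L-H_{\mathbb P_0}\big(S_k(\vartheta)\mid O,E_v\big).$$
Under $\mathbb P_0$ the table $S_k$ is uniform and independent of $O$. Conditioning on $E_v$ costs relative entropy $c_v$, so subadditivity of entropy gives $\sum_\vartheta d_v(\vartheta)\le c_v$.

Call $\vartheta$ *exposed at $v$* if $c_v<\infty$ and $d_v(\vartheta)>c_v/L$. At most $L$ symbols are exposed at a node, and none at the root. Let $\mathcal C_k$ be the set of symbols exposed at a child of some node on the path $\Pi$. It is determined by $\Pi$ and the past, and $|\mathcal C_k|\le2BL$.

**Likelihood ratios.** Given $U$, the law $\mathbb P$ arises from $\mathbb P_0$ by conditioning on the remaining constraints (4). By Bayes' rule,
$$\mathbb P(v\mid U)=\mathbb P_0(v)\,\lambda_v(U)\,\lambda'_v(U).$$
To describe the factors, put $Z_{l,j}=(P_l(j),R_l(j+S_l(\theta_l)))$. For $l>k$ these pairs are independent and uniform under $\mathbb P_0$. Then $\lambda'_v$ is the density, given $E'_v$, of $(Z_{l,J_l})_{l>k\text{ even}}$. Similarly, $\lambda_v$ is the density, given $E_v$, of
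$$\Big(R_k\big(J_k+S_k(\theta_k)\big),\ (Z_{l,J_l})_{l>k\text{ odd}}\Big).$$
Each density is evaluated at distinct coordinates of $U$. Lemma 3 thus gives $\mathbb E_U(1-\lambda'_v)_+\le\sqrt{c'_v/L}$.

Suppose $\theta_k$ is not exposed at $v$. By Pinsker's inequality, replacing $S_k(\theta_k)$ with a fresh uniform shift changes its joint law with $O$, given $E_v$, by at most $\sqrt{c_v/L}$. After this replacement Lemma 3 applies, with the list $R_k$ as one more row. Hence $\mathbb E_U(1-\lambda_v)_+\le2\sqrt{c_v/L}$.

**Stopping.** Let $v$ be the first node on the path that is a leaf or has a child at which $\theta_k$ is exposed. Then $\theta_k$ is not exposed at $v$. There are at most $2^B$ possible stopping nodes, so $\mathbb E_0(c_v+c_v')\le B$. The total variation distance between the laws of $(v,U)$ under $\mathbb P$ and $\mathbb P_0$ is therefore

$$\mathbb E_0(1-\lambda_v\lambda'_v)_+\le3\sqrt{B/L}=0.03.$$

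Under $\mathbb P_0$, the probability that $v$ is a leaf whose output identifies $u_k$ is at most $1/N\le0.01$. If $\theta_k\notin\mathcal C_k$, then $v$ is the final leaf. Averaging over the conditioning gives
$$\Pr[\theta_k\in\mathcal C_k]\ge0.66-0.04>1/2.$$
It follows that
$$H(\theta_k\mid\Pi,\Lambda,\theta_{<k})\le1+\log(2BL)+\tfrac12D\log Q.$$
For even $k$ we use the trivial bound $D\log Q$. The chain rule and $\log(4BL)\le D$ finish the proof. □

### D.3 REVEALING THE SYMBOLS IS PAID FOR AT EVERY SCALE

For random vectors $Y_1,\dots,Y_r$ in $\mathbb R^n$, the *total correlation* is
$$\mathrm{TC}(Y)=\sum_i\mathsf h(Y_i)-\mathsf h(Y).$$
It is the relative entropy of the joint law from the product of the marginals. In particular, applying independent channels to the $Y_i$ does not increase it.

**Lemma 5.** *Let $(Y_1,\dots,Y_r)$ have a bounded, compactly supported joint density. Then*
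$$\mathsf h\Big(\sum_iY_i\Big)\ge\frac1r\sum_i\mathsf h(Y_i)+\frac n2\log\frac re-\mathrm{TC}(Y).$$

*Proof.* The case $r=1$ is trivial. For $r\ge2$, the sharp Young inequality on $\mathbb R^n$ (Beckner, 1975) states that

$$\|\varphi_1*\dots*\varphi_r\|_\infty\le\Big(\frac1r\Big(\frac r{r-1}\Big)^{r-1}\Big)^{n/2}\prod_i\|\varphi_i\|_{r/(r-1)}.$$

The constant is at most $(e/r)^{n/2}$. Let $p$, $p_i$ and $p_\Sigma$ be the densities of $Y$, $Y_i$ and $\sum_iY_i$. Take $\varphi_i=p_i^{1-1/r}$, which has norm one. By Jensen's inequality,

$$\mathbb E\log\frac{p_\Sigma(\sum_iY_i)\prod_i\varphi_i(Y_i)}{p(Y)}\le\log\int p_\Sigma\cdot(\varphi_1*\dots*\varphi_r)\le\frac n2\log\frac er.$$

The left side equals $\mathsf h(Y)-\mathsf h(\sum_iY_i)-(1-\frac1r)\sum_i\mathsf h(Y_i)$. □

**Lemma 6.** *There is an absolute constant $C_0$, independent of $Q$, such that*
$$H(\theta\mid\Pi,\Lambda)\ge n\log Q-C_0n-\frac B{M\nu}.$$

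*Proof.* Here $C$ denotes absolute constants independent of $Q$. We use the Gaussian bound $\mathsf h(Y)\le\frac n2\log(2\pi e\,\mathbb E\|Y\|^2/n)$. The cubes supporting $\bar X$ for different $\theta$ are disjoint, so
$$\mathsf h(\bar X)=n\log Q+n\log(\gamma/4)=-2n,\qquad\mathbb E\|\bar X\|^2\le2n.$$

Let $W=(z,\Lambda)$. Each bit of $\Pi$ is a function of the earlier bits, of $W$, and of at most one share, whose index is determined by the earlier bits. Let $a_i^j$ be the cell containing $a_i$ in the partition of $[0,\ell_0]^n$ into cubes of side $\ell_j=\ell_0Q^{-j}$.

**Step 1: the side information is small.** Let $\mathcal I$ be a set of share indices with $|\mathcal I|\ell_j^2\le2$. Given the cells $a^j_{\mathcal I}$ and the other shares $a_{-\mathcal I}$, the vector $z$ is a translate of $\bar X$ minus $|\mathcal I|$ independent centered vectors, each uniform on a cube of side $\ell_j$. This difference has second moment at most $3n$. Given all shares, $z$ is a translate of $\bar X$. Hence $I(a_{\mathcal I};z\mid a^j_{\mathcal I},a_{-\mathcal I})\le Cn$. Adding (8) by the chain rule gives

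$$I(a_{\mathcal I};W\mid a^j_{\mathcal I},a_{-\mathcal I})\le Cn. \tag{9}$$

**Step 2: a scale with little information.** Put $\iota_{ij}=I(a_i^{j+1};\Pi,W\mid a_i^j,a_{-i})$. The partitions are nested. The chain rule and (9), with $\mathcal I=\{i\}$ and $j=0$, give

$$\sum_{j<\nu}\iota_{ij}\le I(a_i;\Pi,W\mid a_{-i})\le Cn+H(\Pi\mid W,a_{-i}).$$

The last entropy is at most the expected number of bits sent by client $i$. These numbers sum to at most $B$. So some $j<\nu$ satisfies $\frac1M\sum_i\iota_{ij}\le Cn+B/(M\nu)$.

Fix this $j$, and put $\ell=\ell_j$ and $r=\lceil\ell^{-2}\rceil$. Since $M^{-1/2}\le\ell\le1$, we have $r\le M$ and $1\le r\ell^2\le2$. Let $\mathcal I$ consist of the $r$ indices with the smallest $\iota_{ij}$. Then

$$\frac1r\sum_{i\in\mathcal I}\iota_{ij}\le Cn+\frac B{M\nu}. \tag{10}$$

**Step 3: these shares stay almost independent.** Let $Z=(W,a^j_{\mathcal I},a_{-\mathcal I})$. Given $(a^j_{\mathcal I},a_{-\mathcal I})$, the shares in $\mathcal I$ are independent. Conditioning further on $W$ does not raise their marginal entropies, and by (9) it lowers their joint entropy by at most $Cn$. Thus $\mathrm{TC}(a_{\mathcal I}\mid Z)\le Cn$.

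Now condition on $Z$ and on a prefix of $\Pi$, and let $\pi$ be the next bit. Revealing $\pi$ changes the total correlation, on average, by
$$I(a_{\mathcal I};\pi)-\sum_{i\in\mathcal I}I(a_i;\pi).$$
This is nonpositive, because $\pi$ is constant or is a function of a single $a_i$ with $i\in\mathcal I$. Therefore

$$\mathrm{TC}(a_{\mathcal I}\mid\Pi,Z)\le Cn. \tag{11}$$

**Step 4: their sum stays spread out.** For $i\in\mathcal I$, draw $Y_i$ uniformly from the cell $a_i^{j+1}$, using fresh randomness. Since $Z$ is a function of $(W,a_i^j,a_{-i})$,

$$\mathsf h(Y_i\mid\Pi,Z)\ge n\log(\ell/Q)+H(a_i^{j+1}\mid\Pi,W,a_i^j,a_{-i})=n\log\ell-\iota_{ij}.$$

By (11), $\mathrm{TC}(Y_{\mathcal I}\mid\Pi,Z)\le Cn$. Define
$$X'=z+\sum_{i\notin\mathcal I}a_i+\sum_{i\in\mathcal I}Y_i.$$
Given $Z$, it is a translate of $\sum_{i\in\mathcal I}Y_i$. Apply Lemma 5 conditionally on $(\Pi,Z)$, and use (10) and $r\ell^2\ge1$:

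$$\mathsf h(X'\mid\Pi,Z)\ge-Cn-\frac B{M\nu}. \tag{12}$$

On the other hand, $X'-\sqrt D\,\theta=\zeta+\sum_{i\in\mathcal I}(Y_i-a_i)$. Without conditioning, these summands are independent and centered. The second moment of their sum is
$$n\gamma^2/192+rn\ell^2\gamma^2/6\le n\gamma^2.$$
Hence
$$\mathsf h(X'\mid\Pi,Z)\le H(\theta\mid\Pi,Z)+\mathsf h(X'-\sqrt D\,\theta)\le H(\theta\mid\Pi,\Lambda)-n\log Q+Cn.$$
Comparison with (12) proves the lemma. □

### D.4 CONCLUSION

Since $B=M\nu n$, Lemmas 4 and 6 give $\frac14\log Q\le C_0+2$. As $C_0$ does not depend on $Q$, we may fix $Q>2^{4(C_0+2)}$ at the outset, which yields a contradiction. So $M_f$ must send more than
$$M\nu KD=\Omega\big(d\,m\,T\log(1+\kappa/\sqrt m)\big)\ \text{bits}.\qquad\square$$

## E PROOF OF THEOREM 3

**The instance.** Let $B=\lfloor2^{d/T}\rfloor$, $\mu=\lfloor m/2\rfloor$, $L_0=10^4K^2m^2B$ and $L=\mu L_0$. Take $D=1$, let all tables be zero, and let every $X_k=\theta_k$ be one fixed symbol. Plant a solution. We have $d_0\le2d/T+\mathcal O(\log(mT))$ and $K\le T/8$, so by (2) the variables fit into $\mathbb R^d$.

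Now $\Psi_k$ is a sum of terms, each depending on one pair $(P_k(j),R_k(j))$. Form two disjoint teams of $\mu$ clients, one for odd steps and one for even steps. Split the pairs of each step into $\mu$ blocks of length $L_0$, one for each member of its team. Every client holds $F_{\rm pub}+\Xi(X)$ plus $m$ times the terms of its own pairs. The mean is $F$.

Let $o_k$ be the client holding the pair $J_k$, and let $\Sigma$ consist of all $u_k$ and $o_k$. Let $\mathbb P_k$ be the law in which only the steps before $k$ are planted. The true law is $\mathbb P_{K+1}$.

Put $t_0=0$. Let $t_k$ be the first round after $t_{k-1}$ in which $o_k$ is selected, or $\infty$ if there is none. Let $v_k$ record all replies up to and including round $t_k$, except the reply of $o_k$ in that round. If $t_k=\infty$, it is the whole transcript.

**Claim.** *For $1\le k<l\le K+1$, the laws of $(\Sigma,v_k)$ under $\mathbb P_l$ and $\mathbb P_k$ are within $km\sqrt{B/L_0}\le0.01$ in total variation.*

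Given $\Sigma$, the clients' inputs are independent. Replies within a round are simultaneous, so each value of $v_k$ corresponds to a product of events on these inputs. The likelihood ratio is therefore $\prod_i\lambda_i$. Here $\lambda_i$ is the density from Lemma 3 for client $i$, evaluated at the pairs $(u_{j-1},u_j)$ with $k\le j<l$ and $o_j=i$. By parity, no token occurs twice among these pairs. The distance is at most $\sum_i\mathbb E_k(1-\lambda_i)_+$.

If $i\ne o_k$, the density is evaluated only at tokens from $u_{\ge k}$. Under $\mathbb P_k$ these are uniform and independent of the transcript and of the rest of $\Sigma$. Given $\Sigma$, the variable $v_k$ has entropy at most $B$, so the exponent $c$ in Lemma 3 has mean at most $B$. The term is thus at most $\sqrt{B/L_0}$.

Let $i=o_k$. If $k=1$, no reply of $i$ is recorded, and $\lambda_i=1$. If $k>1$, all its recorded replies already belong to $v_{k-1}$, so $\lambda_i$ is a function of $(\Sigma,v_{k-1})$. By induction, replacing $\mathbb E_k$ with $\mathbb E_{k-1}$ costs at most $(k-1)m\sqrt{B/L_0}$.

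Client $i$ holds no part of step $k-1$, so its input has the same conditional law under $\mathbb P_k$ and $\mathbb P_{k-1}$. Under $\mathbb P_{k-1}$ the tokens $u_{\ge k-1}$ are uniform and independent of the transcript and of the rest of $\Sigma$. The previous argument now gives $\mathbb E_{k-1}(1-\lambda_i)_+\le\sqrt{B/L_0}$. Summing over $i$ proves the claim.

**Rounds.** Under $\mathbb P_{K-1}$, the output identifies $u_{K-1}$ with probability at most $1/N\le0.01$. By the claim, under the true law the probability that it does so while $t_{K-1}=\infty$ is at most $0.02$. Hence $t_{K-1}<\infty$ with probability at least $0.64$. On this event $M_f$ takes part in at least $K-1$ rounds.

**Exchanges.** For $k<K$, consider the event that $t_k<\infty$ and the rounds in $(t_{k-1},t_k]$ contain at most $\mu/4$ exchanges with $M_f$. It is determined by $(\Sigma,v_k)$. Under $\mathbb P_k$, the owner $o_k$ is uniform on its team and independent of the transcript and of $t_{k-1}$. So the event has probability at most $1/4$ under $\mathbb P_k$, and at most $0.26$ under the true law.

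Consequently, with probability at least $0.64-0.26>1/3$, we have $t_k<\infty$ and this interval contains more than $\mu/4$ exchanges. The intervals are disjoint, so the expected number of exchanges is at least $(K-1)\mu/12=\Omega(mT)$. □

## F PROOF OF THEOREM 4

The lower bound was proved in Appendix D. For the upper bound we change only the refresh of $M_f$ in Algorithm 1.

Each client rounds the coordinates of $\nabla f_i(w_f)$, independently and without bias, to adjacent multiples of $\sigma\sqrt{m/d}$. The error always has norm at most $\sigma\sqrt m$. The server stores an estimate of each $\nabla(f_i-f_0)(w_f)$, initially zero, and lets $e_f$ be their mean.

The reference point moves by at most $4\rho_f$, so $\nabla(f_i-f_0)(w_f)$ changes by at most $4\kappa\sigma$. In grid units, the server can therefore predict each rounded gradient to within $(2+4\kappa/\sqrt m)\sqrt d$. By Lemma 1 and $\kappa\ge\sqrt m$, it decodes this vector from $\mathcal O(d\log(1+\kappa/\sqrt m))$ bits. Subtracting $\nabla f_0(w_f)$ gives the new estimate.

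Let $\Upsilon$ be the mean rounding error. Given the history, its coordinates are independent. By Hoeffding's lemma they are sub-Gaussian with variance proxy $\sigma^2/(4d)$, so $\mathbb E\exp(d\Upsilon_j^2/\sigma^2)\le\sqrt2$. Thus
$$\Pr[\|\Upsilon\|>\sigma]\le2^{d/2}e^{-d}\le e^{-d/2}.$$

Abort the run if it exceeds the iteration or refresh counts of Appendix B. By (2), inequality (3) holds at all refreshes with probability at least $1-48Te^{-d/2}\ge2/3$. On this event the descent and counting arguments of Appendix B apply unchanged. The group exchanges $\mathcal O(d\,m\,T\log(1+\kappa/\sqrt m))$ bits in total. □
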